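Claude

*Autonomous unpublished manuscript*

THE LARGEST FULL-RANK FIBERS OF CONSTANT-WIDTH QUADRATIC NETWORKS

**Abstract.** A generic constant-width network with square activations is determined by its function up to neuron rescaling and permutation, but a network with full-rank weights need not be. We determine how large this ambiguity can become. Consider $k$ hidden layers of width $d\ge2$, with input and output widths at least $d$. Over $\mathbb C$, the largest number of inequivalent parametrizations of a full-rank network is $\big((2\sqrt2)^k k^{-3/2}\big)^{\lfloor d/2\rfloor}$, up to a factor bounded in terms of $d$. Isogenies of elliptic curves attain this order, and for $d=2$ and large $k$ they attain the exact maximum. Over $\mathbb R$, the maximum is exactly $2^{(k-1)\lfloor d/2\rfloor}$.

## 1. Introduction

A homogeneous quadratic network alternates linear maps with coordinatewise squaring. Hidden neurons can be permuted and rescaled without changing the function that it computes, a symmetry known as multihomogeneity [4]. Each fiber of the parametrization is therefore a union of orbits, and the number of orbits measures the failure of identifiability.

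Finkel, Rodriguez, Wu, and Yahl showed that a generic fiber is one orbit when the activation degree is large [1]. In that range, the conclusion extends to all networks without inactive or redundant neurons [5, Appendix A]. For constant hidden width $d$ and endpoint widths at least $d$, the generic statement holds at every degree [2, Theorem 1.1]. Its proof recovers each layer from the powers contained in the span of the next.

For square activations, full rank cannot take the place of genericity. Usevich, Borsoi, Dérand, and Clausel found two inequivalent networks with invertible weights that both compute
$$\big((x_1^2+x_2^2)^2,\ (x_1^2-x_2^2)^2\big)$$
[8, Example 41]. The cause is a third square in the span of the outputs [2, Example 5.1]. Graziani showed that this fiber has exactly three complex orbits and lies over a singular point of the neurovariety. He also constructed three orbits in a fiber for constant-width architectures with two consecutive square activations [3, Sections 3 and 4].

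We ask how far such collisions can accumulate with depth. Fix $n,m\ge d\ge2$ and the architecture $(n,d,\dots,d,m)$, with $k\ge1$ hidden layers and square activations. A parameter has *full rank* if all its matrices have rank $d$. Let $N_d(k)$ be the largest number of orbits in the fiber through a complex parameter of full rank, and put
$$\delta:=\lfloor d/2\rfloor .$$
Let $t_k$ count the walks of length $k$ in the $3$-regular tree that start at a given vertex and end there ($k$ even) or at a given neighbor ($k$ odd). Thus
$$t_1,t_2,\ldots=1,3,5,15,29,87,181,543,\ldots,\qquad t_k\asymp(2\sqrt2)^k k^{-3/2}.$$

**Theorem 1.1 (Largest complex fiber).** *There is an absolute constant $C$ such that, for all $n,m\ge d\ge2$ and $k\ge1$,*
$$t_k^{\,\delta}\le N_d(k)\le (Ct_k)^{\delta}.$$
*Moreover, $N_2(k)=t_k$ for all sufficiently large $k$.*

Real weights give a smaller growth rate, with an exact answer at every width and depth.

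**Theorem 1.2 (Largest real fiber).** *For the same architectures, the largest number of real multihomogeneity orbits in the real fiber through a real parameter of full rank is $2^{(k-1)\delta}$.*

For $n=d=m=2$, an orbit is an equivalence class of decompositions of a rational function into quadratic factors. Theorem 1.1 then says that, for large $k$, a rational function of degree $2^k$ has at most $t_k$ such classes, and that this is sharp.

The lower bounds adapt known sources of decompositions. Over $\mathbb C$, subgroups of an elliptic curve decompose the associated Lattès maps, as in Pakovich [7, Section 3]. His Theorem 4.1 lists the three decompositions of the duplication map. Over $\mathbb R$, we use the classical dihedral decompositions; see Zieve [10].

The main work is the complex upper bound. A theorem of Lazarsfeld [6] implies that additional squares occur only in disjoint triples, which gives $N_d(k)\le3^{(k-1)\delta}$. We then show that a triple either carries an elliptic curve and evolves independently of the other neurons, or branches at an amortized rate below $2\sqrt2$.

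Section 2 translates orbits into sequences of bases, and Section 3 describes those bases. Section 4 introduces the elliptic curves, while Section 5 controls the remaining triples. Section 6 proves both theorems. Sections 7 and 8 give examples, limitations, and a summary.

## 2. Quadratic networks and regular spaces

We work over $\mathbb C$ unless stated otherwise, and write $\langle\cdots\rangle$ for linear span. Let $\sigma$ square each coordinate. For $W=(W_1,\dots,W_{k+1})$, set
$$z_1=W_1x,\qquad z_{\ell+1}=W_{\ell+1}\sigma(z_\ell),\qquad p_W=z_{k+1}.$$
Multihomogeneity permutes and rescales the entries of each of $z_1,\dots,z_k$ and adjusts the matrices accordingly.

A *regular space* is a vector space $V$ of forms of one positive degree whose common zero locus in $\mathbb C^n$ has codimension $\dim V$. Its bases are regular sequences. Hence they are algebraically independent, subspaces of $V$ are regular, and nonproportional elements of $V$ are coprime. A *pencil* is a regular space of dimension two.

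A *square* of $V$ is a nonzero element $f^2\in V$, counted up to scalars, and $f$ is its *root*. We call $V$ *admissible* if it is regular and spanned by squares. Each basis of squares $f_1^2,\dots,f_d^2$, taken up to order and scalars, defines a *child* $\langle f_1,\dots,f_d\rangle$. The child has the same zero locus as $V$, so it is regular. We index children by these bases.

For a regular space of degree $2^k$, define
$$c(V):=1\quad(k=0),\qquad c(V):=\sum_{V'\text{ child of }V}c(V')\quad(k\ge1).$$
In particular, $c(V)=0$ if $k\ge1$ and $V$ is not admissible.

**Lemma 2.1 (Orbits as sequences of children).** *If $W$ has full rank, the entries of $p_W$ span a regular space $V$ of dimension $d$ and degree $2^k$, and the fiber through $W$ has $c(V)$ orbits. Every regular space of this dimension and degree with $c(V)>0$ arises in this way.*

*Proof.* Inductively, the entries of each $z_\ell$ span a regular space of dimension $d$. Suppose that $p_{\widetilde W}=p_W$. Then $V$ lies in the span of the $d$ entries of $\sigma(\widetilde z_k)$. These entries are therefore a basis of $V$, and the entries of $\widetilde z_k$ span a child. Repeating the argument gives a sequence of $k$ successive children.

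Conversely, take such a sequence and choose an order and a scaling of the roots at each stage. Linear independence gives unique matrices with these preactivations and with any prescribed output spanning $V$. They have rank $d$. Different orders and scalings give exactly one multihomogeneity orbit. □

## 3. Squares in a regular space

We use the following theorem of Lazarsfeld [6, Theorem 4.1]. If $\mathbb P^s\to X$ is a surjective morphism onto a smooth complex projective variety of positive dimension, then $X\cong\mathbb P^s$. Part (a) of the next lemma is classical.

**Lemma 3.1 (Two restrictions on squares).**

(a) *A pencil contains at most three squares.*

(b) *If $f_1,\dots,f_s$ is a basis of a regular space and $Q$ is a quadratic form such that $Q(f_1,\dots,f_s)$ is a square, then $\operatorname{rank}Q\le2$.*

*Proof.* On a general line, a pencil of degree $e$ defines a morphism $\mathbb P^1\to\mathbb P^1$ of degree $e$. Each square contributes at least $e/2$ to the total ramification $2e-2$. This proves (a).

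For (b), diagonalize $Q$ and discard unused forms, so that $g^2=f_1^2+\dots+f_s^2$. Suppose that $s\ge3$. A general $\mathbb P^{s-1}\subseteq\mathbb P^{n-1}$ misses the common zeros of the $f_j$. On it, $(f_1:\dots:f_s:g)$ is a finite morphism onto a smooth quadric of dimension $s-1\ge2$. Such a quadric is not a projective space, contrary to Lazarsfeld's theorem. □

A *triangle* is a set of three squares in one pencil. A square of $V$ is *isolated* if it belongs to no triangle of $V$.

**Lemma 3.2 (Triangle decomposition).** *In a regular space, every minimal linearly dependent set of squares is a triangle. Distinct triangles are disjoint. The pencils of the triangles and the lines of the isolated squares form a direct sum.*

*Proof.* The first assertion follows from Lemma 3.1(b). If two distinct triangles shared a square, their pencils would be distinct by Lemma 3.1(a). Their other four members would then form a minimal dependent set, which is impossible. Finally, delete one member from each triangle. The remaining squares contain no triangle, so they are independent. □

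A basis of squares of an admissible space thus consists of all its isolated squares and two members of each triangle.

Scale the members of a triangle $\Delta$, taken in any order, so that $a^2-b^2=g^2$. The coprime forms $a+b$ and $a-b$ are squares. We may therefore write
$$a=u^2+v^2,\qquad b=u^2-v^2,\qquad g=2uv. \tag{1}$$
The pencil $U_\Delta:=\langle u,v\rangle$ has the same zero locus as $\Delta$. The triangle contributes to a child one of three *options*:
$$\begin{aligned}\langle a,b\rangle&=\langle u^2,v^2\rangle,\\ \langle a,g\rangle&=\langle (u+v)^2,(u-v)^2\rangle,\\ \langle b,g\rangle&=\langle (u+iv)^2,(u-iv)^2\rangle.\end{aligned} \tag{2}$$
We call $u,v,u\pm v,u\pm iv$ the *generators* of $\Delta$. They are pairwise nonproportional, and each option has two of them.

By (1), the degree of a triangle is divisible by four. Hence $c(V)\le1$ in degree two. A space of dimension $d$ has at most $\delta$ triangles, so $N_d(k)\le3^{(k-1)\delta}$.

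## 4. Marked pencils and isogenies

A *marked pencil* is a pencil $\Pi$ together with four pairwise nonproportional members $f_1,\dots,f_4$. Let $K$ be the function field of $\mathbb P^{n-1}$, and set
$$\mathbb C(\Pi):=\mathbb C(f_1/f_2)\subseteq K,\qquad y:=\sqrt{f_2f_3f_4/f_1^3},\qquad F:=\mathbb C(\Pi)(y).$$
Then $F$ is the function field of an elliptic curve. The $f_j$ are pairwise coprime and are not all squares, so $y\notin K$.

Let $F^\sharp$ be the compositum of the unramified extensions of $F$ of $2$-power degree inside $K(y)$. It is finite over $F$, because $K(y)$ is finitely generated. Unramified covers of an elliptic curve are isogenies, so
$$G(\Pi):=\operatorname{Gal}(F^\sharp/F)\cong\mathbb Z/2^\alpha\times\mathbb Z/2^\beta,\qquad\alpha\ge\beta\ge0.$$
The *height* of this group, or of $\Pi$, is $h(\Pi):=\alpha-\beta$.

Suppose that two marked members are squares, say $f_1=a^2$ and $f_2=b^2$. After scaling,
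$$f_3=(a+\kappa b)(a-\kappa b),\qquad f_4=(a+\kappa' b)(a-\kappa' b), \tag{3}$$
where $\kappa\kappa'\ne0$ and $\kappa\ne\pm\kappa'$. The pencil $\Pi'=\langle a,b\rangle$, marked by these four factors, is a *step* of $\Pi$.

**Lemma 4.1 (Steps and subgroups).** *The steps $\Pi'$ of $\Pi$ correspond bijectively to the subgroups of index two in $G(\Pi)$, and $G(\Pi')$ is the corresponding subgroup. The pencil reached by a sequence of steps depends only on the final subgroup. Moreover, $|G(\Pi)|$ divides the degree of $\Pi$.*

*Proof.* The three unramified quadratic extensions of $F$ are $F(\sqrt{f_1/f_2})=F(\sqrt{f_3/f_4})$ and its analogues for the other two pairings. The first lies in $K(y)$ exactly when $f_1/f_2$ or $y^2f_1/f_2$ is a square in $K$. By coprimality, this means that $f_1,f_2$ are both squares or that $f_3,f_4$ are both squares. Lemma 3.1(a) prevents both alternatives from holding. This gives the bijection.

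For the step (3), we have $y^2=(b/a)^2f_3f_4/a^4$. Its elliptic function field is therefore $F'=F(a/b)$, while $K(y)$ and $F^\sharp$ are unchanged. Hence $G(\Pi')=\operatorname{Gal}(F^\sharp/F')$.

After any number of steps, the subgroup determines $F'$, and hence $\mathbb C(\Pi')=F'\cap K$. Writing a generator of this field in lowest terms recovers the pencil $\Pi'$. Finally, steps can be taken until the group is trivial, and each halves the degree. □

In particular, there are exactly two marked squares if $G(\Pi)$ is nontrivial and cyclic, and three if it is noncyclic.

**Lemma 4.2 (Isolation).** *Let $\Pi$ be a marked pencil in a regular space $V$, with $|G(\Pi)|\ge4$. If $G(\Pi)$ is noncyclic, its marked squares form a triangle. If $G(\Pi)$ is cyclic, its two marked squares are isolated in $V$.*

*Proof.* Only the cyclic case needs proof. Use the notation (3). The step $\langle a,b\rangle$ has nontrivial group, so two of its marked members are squares. Since $f_3$ and $f_4$ are not squares, we may take these members to be $a+\kappa b$ and $a+\kappa'b$.

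Suppose that $a^2$ lies in a triangle of $V$. If the triangle contains $b^2$, then $a\pm\nu b$ are squares for some $\nu\ne0$. By Lemma 3.1(a), one of them equals $a+\kappa b$ or $a+\kappa'b$. This makes $f_3$ or $f_4$ a square, a contradiction.

Otherwise, the triangle contains some $w^2$ such that $a^2,b^2,w^2$ are independent and $a\pm w$ are squares. Then
$$a+\kappa b,\qquad a+\kappa'b,\qquad a+w,\qquad a-w$$
is a minimal dependent set of squares in the regular space $\langle a,b,w\rangle$, contrary to Lemma 3.2. The argument for $b^2$ is symmetric. □

Call a marked pencil *elliptic* if $|G(\Pi)|\ge8$. Call a triangle elliptic if its pencil admits such a marking.

**Lemma 4.3 (Nonelliptic triangles).** *A triangle that is not elliptic has one of two types.*

- **Plain:** *no option contains a third square.*
- **Dihedral:** *for a suitable normal form (1), both $u$ and $v$ are squares. The first option in (2) has no third square, and the other two have the third square $uv$.*

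*Proof.* Suppose that an option, which we may write as $\langle a,b\rangle$, contains a square other than $a\pm b$. If this square is $a+\kappa b$ with $\kappa\ne0$, mark the pencil of the triangle by
$$a^2,\qquad b^2,\qquad a^2-b^2,\qquad a^2-\kappa^2b^2.$$
The step $\langle a,b\rangle$ has three marked squares, so its group has order at least four. The triangle is then elliptic.

For a nonelliptic triangle, a third square in an option must therefore be one of the roots $a,b,g$. If some root is a square, arrange that it is $g=2uv$. Then $u$ and $v$ are squares. Neither $a$ nor $b$ is a square, since otherwise $\langle a,g\rangle$ or $\langle b,g\rangle$ would contain four squares. □

We next count chains of subgroups. Let $T(k,h)$ be the number of walks of length $k$ between two given vertices at distance $h$ in the $3$-regular tree. Then
$$\begin{aligned}T(k,0)&=3T(k-1,1),\\ T(k,h)&=T(k-1,h-1)+2T(k-1,h+1)\qquad(h\ge1).\end{aligned} \tag{4}$$
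Induction gives $T(k,h+2)\le T(k,h)$, so $t_k=\max_hT(k,h)$.

The subgroups of index two in a nontrivial group $\mathbb Z/2^\alpha\times\mathbb Z/2^\beta$ of height $h$ have heights
$$\begin{cases}1,\ 1,\ 1&\text{if }\alpha=\beta,\\ h-1,\ h+1,\ h+1&\text{if }\alpha>\beta>0,\\ h-1&\text{if }\beta=0.\end{cases} \tag{5}$$
Comparison with (4) shows that the group has $T(\alpha+\beta,\alpha-\beta)$ maximal chains of subgroups.

Put $\lambda:=2\sqrt2$. The adjacency operator of the tree has norm $\lambda$, and its closed walks have generating function $\sum_{j\ge0}t_{2j}x^j=4/(1+3\sqrt{1-8x})$ [9, Lemma 1.24]. Consequently,
$$t_{2j}\sim\frac{6}{\sqrt\pi}\,8^jj^{-3/2},\qquad t_{2j-1}=\frac{t_{2j}}3,\qquad t_{k+2}\le8t_k. \tag{6}$$

## 5. Interaction between triangles

When $d\ge3$, a child can have triangles that join different summands of its parent. We now bound their effect. Set
$$\theta:=\frac75,\qquad\rho:=\frac{14}5,\qquad\text{so that}\qquad\theta^3<\rho<\lambda.$$

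A triangle of an admissible space $V$ is *frozen* if all admissible children of $V$ use the same option for it. Otherwise it is *mobile*.

An *elliptic family* $\mathcal M$ in $V$ is a set of elliptic marked pencils in $V$ whose sum is direct. By Lemma 4.2, choosing a child amounts to choosing a step of each member of $\mathcal M$ and an option for each triangle outside $\mathcal M$. Let $\mu(V,\mathcal M)$ be the number of mobile triangles outside $\mathcal M$.

**Proposition 5.1 (Amortized branching).** *Let $V$ be admissible of dimension $d$ and degree $2^k$, where $k\ge2$. Let $\mathcal M$ be an elliptic family such that no mobile triangle outside $\mathcal M$ is elliptic. Fix a step $\Pi'$ of each $\Pi\in\mathcal M$. For an admissible child $V'$ using these steps, let $\mu'(V')$ count its mobile triangles whose pencils are not among the $\Pi'$. Then, summing over these children,*
$$\sum_{V'}\theta^{\mu'(V')}\le\theta^{\mu(V,\mathcal M)}\rho^{\,\delta-|\mathcal M|}.$$

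*Proof.* Among the children of $V$, we consider only those in the sum, and we may assume that there is at least one. Suppose that $V$ has $\tau$ triangles and $s$ isolated squares outside $\mathcal M$. Then
$$\delta-|\mathcal M|=\tau+\lfloor s/2\rfloor .$$
Let $Z$ be the span of the roots of those $s$ squares.

Each $\Pi'$ has a basis of two squares. Fix one, and let $U_\Pi$ be the span of its roots. Let $U$ be the sum of the $U_\Pi$ and the $\tau$ pencils $U_\Delta$. Together, $U$ and $Z$ have the same zero locus as $V$. Hence $U$ is regular of dimension $d-s$, and its defining sum is direct. Each child has the form
$$V'=Y\oplus Z,\qquad Y\subseteq\operatorname{Sym}^2U,$$
where $Y$ is the sum of the $\Pi'$ and the chosen options.

*Step 1: three kinds of triangles.* Take the fixed bases of the $\Pi'$ and the squared generators of the chosen options. Add $s$ squares to obtain a basis of $V'$. Every triangle of $V'$ contains two members of this basis. By Lemma 4.2, a triangle whose pencil is not a $\Pi'$ contains no square from any $\Pi'$. It is therefore of one of the following kinds:

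- *inner*, if it contains the two squared generators of one option;
- *cross*, if it contains squared generators of two different triangles of $V$;
- *outer*, if it contains an added square.

There are at most $s$ outer triangles. If $s\ne1$, their contribution to $\theta^{\mu'(V')}$ is at most $\theta^s\le\rho^{\lfloor s/2\rfloor}$, and we disregard them from now on.

Suppose that $s=1$ and $Z=\langle z\rangle$. We claim that $z+\operatorname{Sym}^2U$ contains at most two squares. If $w^2$ is one of them, then $U\oplus\langle w\rangle$ is regular. By Lemma 3.1(b), any other is $w^2+Q$ with $Q$ of rank one. If there were two others, then $Q_1$, $Q_2$, and $Q_1-Q_2$ would all have rank one. Thus $Q_1$ and $Q_2$ would be proportional, and $\langle w^2,Q_1\rangle$ would contain four squares. This proves the claim.

Every child contains one of these at most two squares. An outer triangle consists of both of them and one squared generator. Hence at most one outer triangle occurs among all the children.

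Put $U^+:=U\oplus\langle w\rangle$ when $s=1$, and $U^+:=U$ otherwise.

*Step 2: weights.* Call a generator $\xi$ *linked* if $\xi^2$ lies in a cross triangle, or in the outer triangle when $s=1$, in some child using its option. Its *partner* $\xi^*$ in that triangle is the other generator or $w$, respectively. Scale the partner so that $\xi^2-(\xi^*)^2$ is a square. Then $\xi\pm\xi^*$ are squares of $U^+$. By Lemma 3.1(a), $\xi$ and $\xi^*$ are not both squares.

In each child, assign the following factors.

- A mobile inner triangle assigns $\theta$ to its option.
- The outer triangle, when $s=1$, assigns $\theta$ to its generator.
- A cross triangle in which one generator is a square assigns $21/20$ to that generator and $4/3$ to the other.
- Any other cross triangle assigns $6/5$ to each generator.

The factors assigned by each of these triangles have product at least $\theta$.

Define the *weight* of a generator as the largest factor that it receives in any child, or $1$ if it is not linked. The weight of an option is the product of its two generator weights, multiplied by $\theta$ if it has a mobile inner triangle in some child. Then
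$$\theta^{\mu'(V')}\le\rho^{\lfloor s/2\rfloor}\prod_\Delta(\text{weight of the option that }V'\text{ uses for }\Delta).$$

Triangles are disjoint, so an option with a third square has no linked generator. Every option therefore has weight at most $\theta^2<\rho$. This accounts for the frozen triangles of $V$. It remains to prove that, for each mobile $\Delta$ outside $\mathcal M$,
$$\text{the three option weights have sum at most }\theta\rho=3.92. \tag{7}$$
By Lemma 4.3, $\Delta$ is plain or dihedral.

*Step 3: plain triangles.* Suppose that $\Delta$ has three linked generators $\xi_1,\xi_2,\xi_3$, and choose any partners for them. The partners lie in the sum of the summands of $U^+$ other than $U_\Delta$. Rescale each pair so that $\xi_1+\xi_2+\xi_3=0$.

The six squares $\xi_j\pm\xi_j^*$ are pairwise nonproportional and sum to zero. By Lemma 3.2, they form two triangles of $U^+$. Projection to $U_\Delta$ shows that each of these triangles has one member for each $j$. Thus the unique triangle through $\xi_1+\xi_1^*$ projects to $\{\xi_1,\xi_2,\xi_3\}$.

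This excludes a fourth linked generator, since it could replace $\xi_3$ in the argument. It also shows that $\xi_1^*$ is not a square, since otherwise $\xi_1^*$ and $\xi_1\pm\xi_1^*$ would form a second triangle through $\xi_1+\xi_1^*$. The same applies to the other partners.

So $\Delta$ has at most three linked generators, and if it has three, none receives the factor $4/3$. At most one receives $7/5$, and there are no inner triangles. With at most two linked generators, or with three, the sum in (7) is respectively at most
$$\frac75\cdot\frac43+1+1<3.87,\qquad \frac75\cdot\frac65+\frac65+1=3.88.$$

*Step 4: dihedral triangles.* Only $u$ and $v$ can be linked, and both are squares. If neither receives a factor from the outer triangle, the sum in (7) is at most
$$2\theta+(21/20)^2=3.9025.$$

Otherwise $s=1$, and we may assume that $u^2$ lies in the outer triangle. We claim that the inner triangles of the other two options are frozen in every child that uses them. The sum in (7) is then at most $2+\theta\cdot21/20=3.47$.

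Let $V'$ use one of those options, with inner triangle $\Delta'$. Write $u=u_0^2$. For a suitable $v_0$ with $v_0^2$ proportional to $v$, the roots of $\Delta'$ are $u_0^2+v_0^2$, $u_0^2-v_0^2$, and $2u_0v_0$.

Let $w^2$ now denote a square of $V'$ in $z+\operatorname{Sym}^2U$. It is isolated in $V'$, because the outer triangle requires the option $\langle u^2,v^2\rangle$. Hence every child of $V'$ contains $w$. Since $u^2$ and $w^2$ are members of the outer triangle, we may rescale $w$ so that $w\pm u_0^2$ are squares.

Suppose that an admissible child $V''$ of $V'$ uses an option $\langle\xi^2,\eta^2\rangle$ for $\Delta'$ other than $\langle u_0^2,v_0^2\rangle$. By (2), we may scale its generators so that $u_0=\xi+\eta$. Extend $\xi^2,\eta^2$ to a basis of squares of $V''$, and write
$$w=A\xi^2+B\eta^2+\sum_j\gamma_jy_j^2.$$
Some $\gamma_j$ is nonzero, since $w$ is independent of the option. Lemma 3.1(b), applied to $w\pm u_0^2$, shows that both binary forms
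$$A\xi^2+B\eta^2\pm(\xi+\eta)^2$$
have rank at most one. Their determinants are $AB\pm(A+B)$, so $A=B=0$.

The same lemma now allows only one nonzero $\gamma_j$. Thus $w$ is a square, and $\langle w,u_0^2\rangle$ contains the four squares $w$, $u_0^2$, and $w\pm u_0^2$. This contradiction shows that $\Delta'$ is frozen and completes the proof of (7). □

## 6. The largest fiber

*Proof of the lower bound in Theorem 1.1.* Choose an elliptic curve $E$ and a subgroup
$$G\cong\mathbb Z/2^{\lceil k/2\rceil}\times\mathbb Z/2^{\lfloor k/2\rfloor}.$$
For each subgroup $H\subseteq G$, the isogeny $E\to E/H$ induces a map
$$\varphi_H:\ \mathbb P^1=E/\{\pm1\}\longrightarrow(E/H)/\{\pm1\}=\mathbb P^1$$
of degree $|H|$. Let $\Pi_H$ be the corresponding pencil of binary forms. It determines $H$, because the fiber through the image of $0$ is $H/\{\pm1\}$.

If $H'\subset H$ has index two, then $\varphi_H$ is $\varphi_{H'}$ followed by a quadratic map. Every quadratic map of $\mathbb P^1$ is squaring in suitable source and target coordinates. Hence $\Pi_{H'}$ is a child of $\Pi_H$. The $t_k$ maximal chains of subgroups of $G$ give $c(\Pi_G)\ge t_k$.

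Let $V$ be the sum of $\delta$ copies of $\Pi_G$ in disjoint pairs of variables, together with $\langle x_d^{2^k}\rangle$ if $d$ is odd. The choices in the different copies are independent, so $c(V)\ge t_k^\delta$. Apply Lemma 2.1. □

*Proof of the upper bound in Theorem 1.1.* For an integer $k_0$ to be chosen, set
$$\psi_k(h):=T(k+k_0,h)+\lambda^{-1}T(k+k_0+1,h),\qquad B_k:=\psi_k(0)/\theta.$$
The functions $\psi_k$ satisfy (4), and $\psi_k(h+2)\le\psi_k(h)$. By (6) and (4), as $k+k_0\to\infty$,
$$\frac{\psi_{k+1}(0)}{\psi_k(0)}\to\lambda,\qquad\frac{\psi_k(1)}{\psi_k(0)}\to\frac\lambda3,\qquad\frac{\psi_k(2)}{\psi_k(0)}\to\frac56.$$
Since $\lambda>\rho$, $\lambda<3$, and $5/6>1/\theta$, we can fix $k_0$ so that, for all $k\ge1$ and $h\ge0$,
$$B_1\ge1,\qquad B_{k+1}\ge\rho B_k,\qquad\psi_k(h)\le\theta B_k,\qquad B_k\le\psi_k(2). \tag{8}$$

We prove by induction on $k$ that
$$c(V)\le\theta^{\mu(V,\mathcal M)}B_k^{\,\delta-|\mathcal M|}\prod_{\Pi\in\mathcal M}\psi_k(h(\Pi)) \tag{9}$$
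for every admissible $V$ of dimension $d$ and degree $2^k$, and every elliptic family $\mathcal M$ in $V$. For $k=1$, the family is empty by Lemma 4.1, and $c(V)\le1$.

Let $k\ge2$. If a mobile triangle outside $\mathcal M$ is elliptic, add its pencil with an elliptic marking. The sum of the pencils remains direct by Lemmas 3.2 and 4.2. The right side of (9) is multiplied by $\psi_k(h)/(\theta B_k)\le1$. We may therefore assume the hypothesis of Proposition 5.1.

Fix steps $\Pi'$ and an admissible child $V'$ using them. Apply the induction hypothesis to $V'$, with the family of those $\Pi'$ that are still elliptic. Each remaining $\Pi'$ has a group of order four, and there are two cases.

- If the group is noncyclic, $\Pi'$ has height $0$ and contains a triangle. It contributes at most $\theta B_{k-1}=\psi_{k-1}(0)$ to the bound.
- If the group is cyclic, $\Pi'$ has height $2$ and contains no triangle, by Lemma 4.2. It contributes $B_{k-1}\le\psi_{k-1}(2)$.

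Thus
$$c(V')\le\theta^{\mu'(V')}B_{k-1}^{\,\delta-|\mathcal M|}\prod_{\Pi\in\mathcal M}\psi_{k-1}(h(\Pi')).$$
Sum first over $V'$, using Proposition 5.1 and $\rho B_{k-1}\le B_k$. Then sum over the steps. Lemma 4.1, together with (4) and (5), gives
$$\sum_{\Pi'\text{ step of }\Pi}\psi_{k-1}(h(\Pi'))\le\psi_k(h(\Pi)).$$
Nonadmissible children contribute zero, so (9) follows.

For $\mathcal M=\varnothing$, we have $\mu(V,\mathcal M)\le\delta$, and hence $c(V)\le\psi_k(0)^\delta$. By (6), $\psi_k(0)\le Ct_k$ for an absolute constant $C$. □

*Proof of the equality in width two.* Write $N_k:=N_2(k)$. Call a pencil of degree $2^k$ *complete* if it has a marking whose group has order $2^k$. By Lemma 4.2, the children of a marked pencil are exactly its steps as long as its group has order at least four. A complete pencil therefore satisfies $c(\Pi)=T(k,h(\Pi))\le t_k$.

We claim that any other pencil of degree $2^k$, with $k\ge3$, satisfies
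$$c(\Pi)\le M_k:=\max\Big(\{2N_{k-1}+N_{k-2}\}\cup\{t_eN_j:\ e,j\ge3,\ e+j=k+1\}\Big). \tag{10}$$
If $\Pi$ has no triangle, it has at most one child. If it has a triangle and one of its three children has none, then $c(\Pi)\le2N_{k-1}+N_{k-2}$. By Lemmas 4.2 and 4.3, this covers nonelliptic triangles and markings with group $\mathbb Z/4\times\mathbb Z/2$.

In the remaining case, $\Pi$ has a marking with noncyclic group $G$ of order $2^{e+1}$, where $3\le e\le k-2$. After $e$ steps we reach one of the three pencils attached to the subgroups $H$ of order two. Each is reached in at most $t_e$ ways, one for each maximal chain of $G/H$. These three pencils are the children of the pencil attached to $G[2]$, which has degree $2^{k+1-e}$. Hence $c(\Pi)\le t_eN_{k+1-e}$, proving (10).

We now have $N_k\le\max(t_k,M_k)$ for $k\ge3$. From $N_1=1$ and $N_2=3$, we get $N_3\le7$ and $N_4\le17$. The values of $t_3,t_4$ and (6) give the first inequality below, and induction gives the second:
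$$t_e\le\tfrac23\lambda^{e-1},\qquad N_j\le\tfrac78\lambda^{j-1}\qquad(e,j\ge3).$$

Let $R:=\limsup N_k/t_k$. The bounds already proved give $1\le R<\infty$. By (6),
$$\limsup_{k\to\infty}\lambda^rt_{k-r}/t_k\le3/\lambda$$
for each fixed $r$. Divide the terms of (10) by $t_k$. The first term, a term with $e$ fixed, and a term with $j$ fixed have upper limits at most
$$\frac3\lambda\Big(\frac2\lambda+\frac18\Big)R,\qquad\frac3\lambda\cdot\frac23R,\qquad\frac3\lambda\cdot\frac78,$$
respectively. Each is less than $0.93R$. Uniformly for $e,j\ge J$, the bound $N_j\le Ct_j$ gives
$$t_eN_j/t_k=O\big((k/(ej))^{3/2}\big)=O(J^{-3/2}).$$
Taking $J$ large yields $\limsup M_k/t_k\le0.93R$.

Thus $R\le\max(1,0.93R)$, which forces $R=1$. It follows that $M_k<t_k$, and hence $N_k=t_k$, for all large $k$. □

*Proof of Theorem 1.2.* Call a form *real* if it is proportional to one with real coefficients. The proof of Lemma 2.1 identifies real orbits with sequences of children whose chosen roots are all real.

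If a regular space has a basis of real squares, then all its squares are real. Indeed, the isolated squares belong to the basis. Conjugation fixes two members of each triangle, and so it fixes the third.

Consider a triangle at some stage of a real sequence. If one of its roots is not real, at most one option is available. Otherwise, choose its roots with real coefficients. The linear relation among their squares has mixed signs, so it can be written as $a^2=b^2+g^2$. The option $\langle b,g\rangle$ then contains the nonreal square $b+ig$. This option cannot occur in a real sequence, because the child has degree at least two and must itself have a basis of real squares.

Each triangle therefore allows at most two options. There are no triangles in degree two, so there are at most $2^{(k-1)\delta}$ real orbits.

For the converse, put $\zeta=x_1+ix_2$. For $j\ge1$ and $\alpha\in\mathbb R/\pi\mathbb Z$, define the pencil
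$$V_j(\alpha):=\big\langle|\zeta|^{2^j},\ \operatorname{Re}(e^{i\alpha}\zeta^{2^j})\big\rangle .$$
The double-angle formula reads
$$2\big(\operatorname{Re}(e^{i\beta}\zeta^{2^{j-1}})\big)^2=|\zeta|^{2^j}+\operatorname{Re}(e^{2i\beta}\zeta^{2^j}).$$
For $j\ge2$, it exhibits $V_{j-1}(\beta)$ as a child of $V_j(\alpha)$ with real roots, for both solutions of $2\beta=\alpha$ in $\mathbb R/\pi\mathbb Z$. For $j=1$, the two solutions give a basis consisting of squares of real linear forms. Hence $V_k(0)$ has $2^{k-1}$ real sequences. Taking $\delta$ copies in disjoint variables, and adding $\langle x_d^{2^k}\rangle$ if $d$ is odd, attains the bound. □

## 7. Examples and limitations

The equality $N_2(k)=t_k$ can fail at small depth.

**Example 7.1 (Seven orbits at depth three).** The pencil $\langle x_1^8+x_2^8,\ x_1^4x_2^4\rangle$ has the children
$$\langle x_1^4,x_2^4\rangle,\qquad\langle x_1^4+x_2^4,\ x_1^2x_2^2\rangle,\qquad\langle x_1^4-x_2^4,\ x_1^2x_2^2\rangle .$$
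Their values of $c$ are $1$, $3$, and $3$. Together with (10), this gives $N_2(3)=7$, whereas $t_3=5$.

The interactions treated in Section 5 do occur.

**Example 7.2 (Cross and outer triangles).** Put
$$u=x_1^2+x_2^2,\qquad u'=x_1^2-x_2^2,\qquad v=x_3^2+x_4^2,\qquad v'=x_3^2-x_4^2.$$
The space $\langle(u^2\pm v^2)^2,(u'^2\pm v'^2)^2\rangle$ comes from a full-rank network of width four. Its child $\langle u^2,v^2,u'^2,v'^2\rangle$ has the cross triangle $\{u^2,u'^2,x_1^2x_2^2\}$. In width three, the same triangle is outer for the child $\langle u^2,x_3^4,u'^2\rangle$ of $\langle(u^2\pm x_3^4)^2,u'^4\rangle$.

Some rank hypothesis is necessary, since the fiber over the zero function has infinitely many orbits. Among common activation degrees, only degree two leads to a counting problem. For $r\ge3$, a positive-dimensional Fermat hypersurface of degree $r$ is not a projective space. The proof of Lemma 3.1(b) then shows that a regular space has at most one basis of $r$th powers, up to order and scalars.

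We have not computed the constant $C$ or the depth from which $N_2(k)=t_k$. For $d\ge3$, Theorem 1.1 determines the complex maximum only within the factor $C^\delta$.

## 8. Conclusion

For constant hidden width and endpoint widths at least as large, a full-rank quadratic network has finitely many inequivalent parametrizations, but their number can grow exponentially with depth. The worst rate per layer and per pair of neurons is $2$ over $\mathbb R$ and $2\sqrt2$ over $\mathbb C$. The real rate comes from halving angles, and the complex rate comes from chains of $2$-isogenies. It remains to decide whether $N_d(k)=t_k^{\lfloor d/2\rfloor}$ for large $k$ at every fixed width, as it is for $d=2$.
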